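# Cube-Root Regret for Online Power Allocation with Energy Harvesting Constraints

Claude

*Autonomous unpublished manuscript*

This paper determines the minimax regret of an energy harvesting transmitter that allocates power to $n$ Gaussian channels with adversarial gains. Energy arrivals are i.i.d., and the benchmark is the best fixed allocation of the mean arrival. The known bound for this problem is $O(\sqrt{T\log n})$, whereas a constant energy supply would allow $O(\log T)$. When the gains are fixed in advance, we show that the minimax regret is $(C^*+o(1))T^{1/3}$, where $C^*$ is explicit and involves the first zero of the Airy function. The algorithm needs no knowledge of the arrival distribution. The matching lower bound holds even with an infinite battery, a known distribution, and knowledge of the current gains. The order $T^{1/3}$ is also minimax for general smooth exp-concave losses. When the gains may react to past energy arrivals, the order becomes $\sqrt T$, and we find the exact constant for a known mean and an infinite battery.

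Additional Key Words and Phrases: Online learning; minimax regret; power control; Airy function

## 1 INTRODUCTION

A transmitter sends data over $n$ channels during slots $t\in\{1,\dots,T\}$. On slot $t$ it puts energy $X_t(i)\ge0$ into channel $i$. Its loss is $L_t(X_t)$, the negative of the total rate, where

$$L_t(x)=-\sum_{i=1}^n\log\big(1+Z_t(i)x(i)\big). \tag{1}$$

Three rules govern the system.

- The gains $Z_t(i)\in[0,1]$ are chosen by an adversary and disclosed after the decision.
- Energy arrives in i.i.d. amounts $E_t$, with mean $\mu$ and variance $\sigma^2$, and cannot be borrowed:
$$\|X_t\|_1\le B_{t-1}+E_t. \tag{2}$$
- The battery starts at $B_0=0$ and follows
$$B_t=\min\{B_{t-1}+E_t-\|X_t\|_1,\;B_{max}\}. \tag{3}$$

This is the running example of Asgari and Neely [3, Section 1.1]. They pose it as a game against a virtual transmitter that chooses the sample path of gains and spends $\mu$ on every slot, always in the same way. They prove $O(\sqrt{T\log n})$ regret for all convex losses with bounded gradients. The order $\sqrt T$ is optimal for that class because it is already optimal without energy constraints.

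That reason does not apply to the example itself. The losses (1) are exp-concave, so with a constant supply the regret would be $O(\log T)$ [9]. The general bound therefore leaves open how much the randomness of the supply costs. This paper asks for the value of the game. The answer is $(C^*+o(1))T^{1/3}$, where

$$C^*=\omega\Big(\frac29\Big)^{1/3}\max_{k\in\{1,\dots,n\}}\;k\Big(\frac{\sigma}{\mu+k}\Big)^{4/3} \tag{4}$$

and $-\omega=-2.3381\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.

### 1.1 Why a large battery is not enough: An example

Take one channel whose gain is 1 until an unknown slot and 0 afterward. Informally, a transmitter that keeps about $m$ units in store wastes them when the channel dies. To keep the store at that scale, it must vary its power by about $1/m$, and the curvature of the logarithm charges about $1/m^2$ per slot for this. The total $m+T/m^2$ is at least of order $T^{1/3}$.

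We prove that this attack, run on the right number $k$ of channels with the right law for the final slot, is asymptotically the strongest one. The expression in (4) peaks at $k=3\mu$, so $C^*$ stops depending on $n$ once $n\ge\lceil3\mu\rceil$. For the uniform arrivals on $[0,1]$ simulated in [3] and any $n\geq2$, the worst case uses two channels and $C^*\approx0.159$.

### 1.2 Related work

Online convex optimization (OCO) originates with Zinkevich [15], and logarithmic regret for exp-concave losses is due to Hazan, Agarwal and Kale [9]. Yu and Neely [14] added energy harvesting. The closest work is [3], from which we take the model, the split into amplitude and direction, and the plan of analyzing a relaxed algorithm. Recent sequels [2, 4] treat leaky storage with adversarial arrivals and a benchmark of feasible policies. Their optimal rate in $T$ is again $\sqrt T$.

Empty initial inventories are studied for online linear programming in [6] and for trading in [1], where they can force polynomial regret. Those papers have stochastic rewards.

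Inverse-square tradeoffs between buffer size and a fixed smooth objective go back to Berry and Gallager [5]; see [13] for batteries. Kim and Randhawa [10] obtain a cube-root loss for dynamic pricing in a queue by balancing a quadratic control cost against a linear holding cost. The stationary control problem behind our algorithm is of that kind, and its optimally controlled process is the diffusion of Ferrari and Spohn [8]. We claim neither as new. In our problem there is no holding cost: it is created by the adversary, and the guarantee must cover every sequence of gains. Our drift calculations follow the Lyapunov method of [11].

### 1.3 Our contributions

Theorems 5.5 and 6.1 establish the value (4) for gains that are fixed in advance. Theorem 5.6 gives $O(T^{1/3}+n\log T)$ regret for all smooth exp-concave losses. To our knowledge, these are the first bounds below $\sqrt T$ for adversarial losses in the model of [3, 14], and Theorem 6.1 is the first proof that harvesting rules out logarithmic regret for such losses.

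The general model of [3] also lets losses depend on the past. Theorem 6.2 shows that the value is then asymptotic to $\frac{n}{n+\mu}\sigma\sqrt{2T/\pi}$. Thus oblivious and adaptive adversaries give different exponents, although feedback is full and the losses are convex.

## 2 PROBLEM FORMULATION

Decisions lie in $\mathcal X=\{x\in[0,\infty)^n:\|x\|_1\le A_{max}\}$ and must satisfy (2). The controller knows $T$. It chooses $X_t$ from $E_1,\dots,E_t$, the functions $L_1,\dots,L_{t-1}$, and private randomness. As in [3],

$$Regret(T)=\mathbb E\Big[\sum_{t=1}^TL_t(X_t)-\min_{x\in\mathcal X,\ \|x\|_1\le\mu}\sum_{t=1}^TL_t(x)\Big].$$

The adversary is *oblivious* if $L_1,\dots,L_T$ is a deterministic sequence. It is *adaptive* if $L_t$ may depend on everything before slot $t$ and on independent coins. It is oblivious except in Section 6.2.

### 2.1 Assumptions

We assume $E_t\in[0,E_{max}]$, $\sigma>0$, and $\mu<A_{max}$. Gains in $[0,z]$ reduce to gains in $[0,1]$ by a change of energy unit, which replaces $(\mu,\sigma)$ by $(z\mu,z\sigma)$.

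Asymptotic notation refers to $T\to\infty$ with $n$, $A_{max}$ and the arrival law fixed. It is uniform over the gains, and $\tilde O$ hides powers of $\log T$. An event is *negligible* if its probability is $O(T^{-c})$ for every $c$. Write $\xi_t=E_t-\mu$, and let $\mathcal P$ be the probability simplex in $\mathbb R^n$.

## 3 ALGORITHM

### 3.1 Amplitude and direction components

We use one amplitude $A_t$ and two directions $P_t,P_t'\in\mathcal P$. The first direction distributes energy up to a base level $a$, and the second distributes the rest:

$$X_t=\min\{A_t,a\}P_t+(A_t-a)^+P_t'. \tag{5}$$

The directions are learned by the following rule.

**Lemma 3.1** (Hazan, Agarwal and Kale [9]). *Let $\mathcal K$ be a compact convex set of dimension at most $d$, and let each $e^{-\alpha\phi_t}$ be concave on $\mathcal K$. On round $t$, play the mean of the density on $\mathcal K$ proportional to $\exp(-\alpha\sum_{s<t}\phi_s)$. On every sequence of at most $T$ rounds, the regret against every point of $\mathcal K$ is at most $(d/\alpha)(1+\log(T+1))$.*

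For (1), $e^{-L_t/n}$ is a geometric mean of positive affine functions, so it is concave. The lemma therefore applies to $L_t(X_t)$ as a function of $(P_t,P_t')$, and gives regret $O(n^2\log T)$.

### 3.2 The Airy function

Let $\psi(y)=\mathrm{Ai}(y-\omega)$ and $g=\psi'/\psi$. We use standard facts from [12, Chapter 9]. The function $\psi$ solves $\psi''=(y-\omega)\psi$. Its only zero in $[-1,\infty)$ is a simple zero at $0$, and $g(y)\sim-\sqrt y$ as $y\to\infty$. It follows that $g(y)=1/y+O(y)$ near $0$ and that

$$g'+g^2=y-\omega. \tag{6}$$

The function $f(y)=-yg(y)$ is thus smooth on $[-1,\infty)$, with $f'(0)=0$. Differentiating (6) gives $g''=1-2gg'$, and hence

$$f''+2gf'=-2(g'+g^2)-y=2\omega-3y. \tag{7}$$

### 3.3 Algorithm specification

Define

$$K=T^{1/3},\quad \delta=T^{-1/24},\quad N=\lceil\delta T\rceil,\quad w=N^{2/3},$$
$$D=\lceil N^{1/3}\log^2T\rceil,\quad \rho=T^{-1/4},\quad T'=T+T/\log T,$$

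and put $r(y)=g(\max\{y,\delta\})$. Note that $K=\delta^{-8}$, $N^{-1/2}\le\delta^3/K$, and $D=o(K)$.

The algorithm computes a planned amplitude $S_t$. The actual amplitude $A_t$ is the projection of $S_t$ onto $[0,\min\{A_{max},B_{t-1}+E_t\}]$. If a formula is undefined, as when $\hat\sigma=0$, take $S_t=0$.

**Algorithm 1.** Draw $\tau_1,\tau_2$ independently and uniformly from $\{1,\dots,N\}$, and put $\tau=2N+\tau_1+\tau_2$.

1. *Warm-up.* Put $S_t=0$ for $t\le D$. Starting from $Y_D=0$, define
$$F_t=\frac1{t-1}\sum_{s<t}E_s+\frac{Y_{t-1}}w,\qquad Y_t=Y_{t-1}+E_t-F_t.$$
Put $S_t=F_t$ for $D<t\le\tau$, except on the slots of Step 3.

2. *Estimation.* After slot $N$, let $\hat\mu$ and $\hat\sigma^2$ be the empirical mean and variance of $E_1,\dots,E_N$. For $k\in\{1,\dots,n\}$ define
$$M_k=\omega\Big(\frac{2\hat\sigma^4T'}{9(\hat\mu+k)}\Big)^{1/3},\qquad \mathcal P_k=\Big\{p\in\mathcal P:\max_ip(i)\ge\frac{1-\delta}k\Big\}.$$

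3. *Purchase of a reserve.* For $j\ge0$ define
$$H_j(p)=\sum_{t=N+1}^{N+j}L_t(\hat\mu p),\qquad k_j=\min\Big\{k:\min_{\mathcal P_k}H_j\le\min_{\mathcal P}H_j+T^{5/12}\Big\}.$$
The last set is nonempty because $\mathcal P_n=\mathcal P$. Let $J$ be the first $j\ge1$ with $j\rho\ge M_{k_j}$ or $j=N$. Put $S_t=F_t-\rho$ for $N<t\le N+J$, and let $\hat k=k_J$.

4. *Airy control.* Starting from $Q_0=M_{\hat k}$, define for $s\ge0$
$$\ell_s=\Big(\frac{3\hat\sigma^4(T'-s)}{4(\hat\mu+\hat k)}\Big)^{1/3},\qquad S_{\tau+s+1}=\hat\mu-\frac{\hat\sigma^2}{\ell_s}\,r\Big(\frac{Q_s}{\ell_s}\Big),$$
$$Q_{s+1}=Q_s+E_{\tau+s+1}-S_{\tau+s+1}.$$

5. *Directions.* Use (5), with $a=0$ through slot $\tau$ and $a=(\hat\mu-\delta^2)^+$ afterward. Choose $(P_t,P_t')$ by Lemma 3.1, restarting on slots $N+1$, $N+J+1$ and $\tau+1$.

### 3.4 Algorithm intuition

This subsection is not used in the proofs. Suppose the benchmark uses $k$ channels of gain 1, and put $W=\mu+k$. Spending $\mu-u$ instead of $\mu$ costs about $\frac kW(u+\frac{u^2}{2W})$.

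Step 4 keeps $Q/\ell$ near the density proportional to $\psi^2$. Under that density, $\mathbb EQ=2\omega\ell/3$ and $\mathbb Eu^2=\omega\sigma^4/(3\ell^2)$. Shrinking $\ell$ releases energy and makes $\mathbb Eu$ negative. The sequence $\ell_s$ shrinks just fast enough to cancel the quadratic cost. The adversary then gains nothing from its choice of slots, and the only cost left is the purchase of $Q_0$.

Two difficulties remain. The cancellation must hold on each slot, whereas drift arguments give time averages. The random delay $\tau$ converts one into the other. Also, $k$ is unknown. Step 3 settles for a smaller reserve only after gaining a large lead over every benchmark that would need a larger one.

## 4 RELAXATION THEOREM

This section shows that the projection defining $A_t$ is almost never active. Extend the arrivals beyond slot $T$, so that Step 4 is defined for $0\le s\le T$. Consider three events:

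- $\mathcal G_0$: $|\hat\mu-\mu|+|\hat\sigma^2-\sigma^2|\le N^{-1/2}\log T$.
- $\mathcal G_1$: every sum of $j$ consecutive terms of $\xi_1,\dots,\xi_T$ has magnitude at most $\sqrt j\log T$.
- $\mathcal G_2$: the same holds for $\xi_{\tau+1},\dots,\xi_{\tau+T}$.

By Hoeffding's inequality and a union bound, the complement of $\mathcal G=\mathcal G_0\cap\mathcal G_1\cap\mathcal G_2$ is negligible. The sequence $(\xi_{\tau+s})_{s\ge1}$ is i.i.d. and independent of $(E_1,\dots,E_N,\tau_1,\tau_2)$.

Assume $T$ is large. On $\mathcal G_0$ we have $J=O(T^{7/12})<N$, so

$$M_{\hat k}\le J\rho\le M_{k_{J-1}}+\rho. \tag{8}$$

Also $\ell_s=O(K)$ and $1/\ell_s=\tilde O(1/K)$ for $0\le s\le T$. Writing $y_s=Q_s/\ell_s$ and $u_s=\mu-S_{\tau+s+1}$, we have

$$Q_{s+1}=Q_s+u_s+\xi_{\tau+s+1},\qquad u_s=\mu-\hat\mu+\hat\sigma^2r(y_s)/\ell_s. \tag{9}$$

**Lemma 4.1.** *For $D<t\le T$ we have $\mathbb EF_t=\mu$. On $\mathcal G_1$,*
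$$|Y_t|\le4\sqrt w\log T,\qquad |F_t-\mu|\le\big((t-1)^{-1/2}+4w^{-1/2}\big)\log T.$$

*Proof.* Let $\bar\xi_s$ be the average of $\xi_1,\dots,\xi_s$. Then $F_t-\mu=\bar\xi_{t-1}+Y_{t-1}/w$ and

$$Y_t=\sum_{s=D+1}^t(1-1/w)^{t-s}(\xi_s-\bar\xi_{s-1}).$$

Both have mean zero. The contribution of the $\xi_s$ to $Y_t$ is an average of sums of consecutive terms, whose length is a truncated geometric variable of mean at most $w$. By Jensen's inequality its magnitude is at most $\sqrt w\log T$.

For the other terms use $|\bar\xi_{s-1}|\le(s-1)^{-1/2}\log T$. Those with $s-1\le w$ contribute at most $2\sqrt w\log T$, and the rest at most $\sqrt w\log T$. The bound on $F_t$ follows. □

**Lemma 4.2.** *On $\mathcal G_0\cap\mathcal G_2$, for $0\le s\le T$,*
$$-O(\delta K\log^2T)\le Q_s\le O(K\log^{3/2}T),\qquad |u_s|=\tilde O\big(1/(\delta K)\big).$$
*On $\mathcal G_0$ alone, $|Q_s|$ and $|u_s|$ are bounded by a power of $T$.*

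*Proof.* Since $r\le O(1/\delta)$, we have $u_s\le1$, so $Q$ rises by at most $E_{max}+1$ per step. This gives $Q_s\le O(T)$, then $|u_s|=O(\sqrt T)$, and then $|Q_s|=O(T^{3/2})$.

On $\mathcal G_2$, a run of $j$ steps with $u_s\le-d<0$ raises $Q$ by at most

$$\sqrt j\log T-jd\le\frac{\log^2T}{4d}. \tag{10}$$

Whenever $Q_s\ge\ell_0\log T$, we have $y_s\ge\log T$, so $u_s\le-c\sqrt{\log T}/K$ for a constant $c>0$. Applying (10) from the last upward crossing of $\ell_0\log T$ proves the upper bound on $Q_s$. The bound on $|u_s|$ follows, so downward steps are also $O(1)$.

Whenever $Q_s<0$, we have $u_s\ge c/(\delta K)$. The mirror image of (10) proves the lower bound. □

**Theorem 4.3.** *If $B_{max}\ge K\log^2T$ and $T$ is large, then on $\mathcal G$ we have $A_t=S_t$ for all $t\le T$.*

*Proof.* By the two lemmas, $S_t=\mu+o(1)\in[0,A_{max}]$ for $t>D$. It suffices to show that $\sum_{s\le t}(E_s-S_s)$ stays in $[0,B_{max}]$. This is clear for $t\le D$. For $t>D$ the sum equals

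$$\sum_{s\le D}E_s+Y_{\min\{t,\tau\}}+\rho\min\{(t-N)^+,J\}+(Q_{(t-\tau)^+}-Q_0).$$

Since $J\rho\ge Q_0$, this is at least $\mu D/2-4N^{1/3}\log T-\tilde O(\delta K)>0$. It is at most $O(K\log^{3/2}T)$. □

## 5 REGRET ANALYSIS OF THE RELAXED ALGORITHM

Fix the losses. Let $\mathbb E_N$ denote expectation given values of $E_1,\dots,E_N$ in $\mathcal G_0$. These values determine $\hat\mu,\hat\sigma,J,\hat k$, and all bounds below are uniform over them. Define $m_s=2\omega\ell_s/3$, so that $m_0=M_{\hat k}=Q_0$.

### 5.1 Moments of the amplitude

**Lemma 5.1.** *For every interval $I\subseteq\{0,\dots,T-1\}$ of length at most $N$,*

$$\Big|\sum_{s\in I}(\mathbb E_NQ_s-m_s)\Big|=\tilde O(\delta^2NK), \tag{11}$$

$$\sum_{s\in I}\mathbb E_Nu_s^2\le2(\mu+\hat k)\sum_{s\in I}(m_s-m_{s+1})+\tilde O(\delta^2NK^{-2}). \tag{12}$$

*Proof.* Put $b_s=\sigma^2/(2\ell_s^2)$ and $\Delta=y_{s+1}-y_s$. Suppose first that $y=y_s$ is in the range allowed by Lemma 4.2, so $-\tilde O(\delta)\le y\le\tilde O(1)$. Write $r=r(y)$. From (9) and $\ell_s/\ell_{s+1}=1+\tilde O(1/T)$,

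$$\Delta=\xi_{\tau+s+1}/\ell_s+2b_sr+\tilde O(\delta^3K^{-2}).$$

Hence $|\Delta|=\tilde O(\delta^8)$. With $\mathbb E_s$ denoting the average over the next arrival,

$$\mathbb E_s\Delta=2b_s\big(r+\tilde O(\delta^3)\big),\qquad \mathbb E_s\Delta^2=2b_s\big(1+\tilde O(\delta^7)\big).$$

We use two Lyapunov functions. The first is $V(y)=-\int_1^yr(v)\,dv$. Let $h(y)=\omega-\max\{y,\delta\}+r(y)^2$. By (6), $V''=h$ for $y>\delta$, while $V''=0\le h$ for $y<\delta$. In the present range, $h=\tilde O(\delta^{-2})$ and $h$ has Lipschitz constant $\tilde O(\delta^{-3})$. Thus

$$V(y+\Delta)-V(y)\le-r\Delta+\tfrac12\big(h(y)+\tilde O(\delta^5)\big)\Delta^2,$$

and so

$$\mathbb E_s[V(y+\Delta)-V(y)]\le b_s\big(\omega-y-r^2+\tilde O(\delta^2)\big). \tag{13}$$

The second is $f$, extended by zero to $y<-1$. By (6), its first three derivatives are $\tilde O(1)$ in the present range. Its drift is therefore $b_s(f''+2rf'+\tilde O(\delta^3))$. For $y\ge\delta$ we can apply (7). For $y<\delta$ we have $f'(y)=\tilde O(\delta)$, so $f''+2rf'=\tilde O(1)$, while $\delta^2r^2\ge1/4$. In both cases

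$$\mathbb E_s[f(y+\Delta)-f(y)]=b_s\big(2\omega-3y+\tilde O(\delta^2)(1+r^2)\big). \tag{14}$$

By Lemma 4.2, values of $y_s$ outside the range have negligible probability and polynomial size. So (13) and (14) remain valid after taking $\mathbb E_N$ without the restriction. For the same reason, $\mathbb E_N|V(y_s)|$ and $\mathbb E_N|f(y_s)|$ are $\tilde O(1)$.

Sum over $I$ and use $\delta^2NK^{-2}\ge1$. Inequality (13) gives

$$\sum_{s\in I}b_s\,\mathbb E_N[r(y_s)^2+y_s-\omega]\le\tilde O(\delta^2NK^{-2}). \tag{15}$$

Since $\mathbb E_Ny_s\ge-1$, this implies $\sum_Ib_s\mathbb E_Nr(y_s)^2=\tilde O(NK^{-2})$. Equation (14) then gives

$$\Big|\sum_{s\in I}b_s\,\mathbb E_N[y_s-2\omega/3]\Big|=\tilde O(\delta^2NK^{-2}). \tag{16}$$

The terms of (11) are those of (16) multiplied by $\ell_s/b_s$. These weights are positive, decreasing and $O(K^3)$. Since (16) holds on every subinterval, summation by parts proves (11).

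Finally, (9) gives $\mathbb E_Nu_s^2=2\sigma^2b_s\mathbb E_Nr(y_s)^2+\tilde O(\delta^2K^{-2})$. Combining (15) and (16),

$$\sum_{s\in I}\mathbb E_Nu_s^2\le\sum_{s\in I}\frac{\omega\sigma^4}{3\ell_s^2}+\tilde O(\delta^2NK^{-2}).$$

On the other hand,

$$m_s-m_{s+1}\ge\frac{2\omega}3\cdot\frac{\ell_s^3-\ell_{s+1}^3}{3\ell_s^2}=\frac1{2(\hat\mu+\hat k)}\cdot\frac{\omega\hat\sigma^4}{3\ell_s^2}.$$

The estimation errors are $o(\delta^2)$, so (12) follows. □

Define $U_t=\mu-S_t$ for $t>\tau$ and $U_t=0$ for $t\le\tau$.

**Lemma 5.2.** *There are numbers $d_t\ge0$, depending on $E_1,\dots,E_N$, with $\sum_{t\le T}d_t\le M_{\hat k}$, such that for every $t\le T$,*
$$\mathbb E_NU_t=-d_t+\tilde O(\delta K/T),\qquad \mathbb E_NU_t^2\le2(\mu+\hat k)d_t+\tilde O(\delta K/T).$$

*Proof.* For $s<0$ put $u_s=0$ and $Q_s=m_s=m_0$. Then $U_t=u_{t-\tau-1}$, and under $\mathbb E_N$ the process $(Q_s,u_s)$ is independent of $(\tau_1,\tau_2)$. Define

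$$d_t=\mathbb E_N[m_{t-\tau-1}-m_{t-\tau}].$$

These numbers are nonnegative, and their sum telescopes to at most $m_0$. For fixed $\tau_2$, the index $t-\tau-1$ is uniform on an interval of length $N$. So (12) proves the second claim.

Let $e_s=\mathbb E_NQ_s-m_s$. By (9), $\mathbb E_NU_t+d_t=\mathbb E_N[e_{t-\tau}-e_{t-\tau-1}]$. The average over $\tau_1$ telescopes, leaving

$$\frac1{N^2}\sum_{j=1}^N\big(e_{t-2N-j-1}-e_{t-3N-j-1}\big).$$

By (11), this is $\tilde O(\delta^2K/N)=\tilde O(\delta K/T)$. □

### 5.2 Part 1: Buying the reserve

Now take the losses (1). They are nonincreasing in each coordinate, so the benchmark can be written $x^*=\mu p^*$ with $p^*\in\mathcal P$ deterministic. They satisfy

$$\Big|\frac{\partial L_t(x)}{\partial x(i)}\Big|=\frac{Z_t(i)}{1+Z_t(i)x(i)}\le\frac1{1+x(i)}\le1. \tag{17}$$

Define $\mathcal S=\{i:p^*(i)\ge\delta/n\}$ and $k^*=|\mathcal S|$. The mass of $p^*$ on $\mathcal S$ is at least $1-\delta$, so $p^*\in\mathcal P_{k^*}$.

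**Lemma 5.3.** *On $\mathcal G$ there is a $p\in\mathcal P$ with*
$$\sum_{t=N+1}^{N+J}[L_t(S_tp)-L_t(x^*)]\le\begin{cases}-T^{5/12}+O(K)&\text{if }k^*<\hat k,\\(C^*+o(1))K&\text{if }k^*\ge\hat k.\end{cases}$$

*Proof.* All sums are over the purchase slots. Lemma 4.1 gives

$$\sum|F_t-\mu|+J|\hat\mu-\mu|=\tilde O(JN^{-1/3})=\tilde O(T^{19/72})=o(K). \tag{18}$$

If $k^*<\hat k$, the definition of $k_J$ gives $H_J(p^*)>\min_{\mathcal P}H_J+T^{5/12}$. Let $p$ minimize $H_J$. By (17) and (18), changing the amplitudes from $\hat\mu$ to $S_t$ and $\mu$ costs at most $J\rho+o(K)=O(K)$. This proves the first case.

For the second case, put $k=k_{J-1}$ and let $\bar p$ minimize $H_{J-1}$ on $\mathcal P_k$. Then

$$\sum[L_t(\mu\bar p)-L_t(x^*)]\le O(T^{5/12}).$$

Let $\mathbf e$ be the unit vector of the largest coordinate of $\bar p$. With $\eta=T^{-1/6}$, define

$$\bar x=\mu\bar p-(\rho/\eta)\mathbf e,\qquad x=(1-\eta)x^*+\eta\bar x.$$

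Since $\rho/\eta\to0$, the modified coordinate of $\bar x$ is at least $\mu/k-o(1)$. Hence $x\ge0$ and $\|x\|_1=\mu-\rho$. By convexity and (17),

$$L_t(x)-L_t(x^*)\le\eta[L_t(\mu\bar p)-L_t(x^*)]+\rho\Big(\frac k{\mu+k}+o(1)\Big).$$

By (8), the sum of the right side is at most

$$O(T^{1/4})+\frac k{\mu+k}M_k+o(K)\le(C^*+o(1))K.$$

Take $p=x/(\mu-\rho)$. Then $\|S_tp-x\|_1=|F_t-\mu|$, and (18) completes the proof. □

### 5.3 Part 2: Spending the reserve

Define $W^*=\sum_{i\in\mathcal S}(1+x^*(i))$, so $W^*\ge k^*+(1-\delta)\mu$.

**Lemma 5.4.** *There are deterministic $\gamma_t\in[0,1]$ such that, on $\mathcal G$, some fixed pair of directions in (5) has loss on the slots $t>\tau$ exceeding that of $x^*$ by at most $\Phi+o(K)$, where*
$$\Phi=\sum_{t=1}^T\gamma_t\Big(U_t+\frac{U_t^2}{2W^*}\Big).$$
*Moreover $\mathbb E_N\Phi\le O(K)$, and $\mathbb E_N\Phi\le o(K)$ if $k^*\ge\hat k$.*

*Proof.* Let $v(i)=(1+x^*(i))/W^*$ on $\mathcal S$ and $v(i)=0$ elsewhere. Put $p=(x^*-(\mu-a)v)/a$. Since $0\le\mu-a\le2\delta^2\le\mu\delta/n$, both $p$ and $v$ lie in $\mathcal P$. By Lemma 4.2, $|U_t|=\tilde O(\delta^7)$, so $S_t\ge a$. The pair $(p,v)$ therefore plays $x^*-U_tv$.

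Define

$$\gamma_{t,i}=\frac{v(i)Z_t(i)}{1+Z_t(i)x^*(i)},\qquad\gamma_t=\sum_i\gamma_{t,i}.$$

By (17), $\gamma_{t,i}\le1/W^*$ and $\gamma_t\le1$. Consequently

$$L_t(x^*-U_tv)-L_t(x^*)=-\sum_i\log(1-\gamma_{t,i}U_t)\le\gamma_t\Big(U_t+\frac{U_t^2}{2W^*}\Big)+O(|U_t|^3).$$

The cubic terms sum to $\tilde O(\delta^{-3})=o(K)$. Lemma 5.2 gives

$$\mathbb E_N\Phi\le M_{\hat k}\Big(\frac{\mu+\hat k}{W^*}-1\Big)^++\tilde O(\delta K).$$

This is always $O(K)$, and it is $\tilde O(\delta K)$ if $k^*\ge\hat k$. □

### 5.4 Summing the parts

**Theorem 5.5.** *Let $B_{max}\ge T^{1/3}\log^2T$. For the losses (1) and every oblivious adversary, Algorithm 1 satisfies*
$$Regret(T)\le(C^*+o(1))T^{1/3}.$$

*Proof.* Work on $\mathcal G$, where $A_t=S_t$. By Lemma 3.1, at a total cost of $O(\log T)$ we may replace the learned directions on each of the four segments by any fixed pair.

On the two warm-up segments use $(p^*,p^*)$. The first $D$ slots cost at most $\mu D=o(K)$. Every other slot costs at most $c_t(F_t-\mu)+\frac12(F_t-\mu)^2$, where $c_t=\nabla L_t(x^*)^\top p^*\in[-1,0]$ is deterministic. By Lemma 4.1, the squares sum to $\tilde O(N/w)=o(K)$. By (18), including the purchase slots in the linear sum changes it by $o(K)$. These segments thus cost at most

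$$\sum_{t=D+1}^{\tau}c_t(F_t-\mu)+o(K).$$

The sum has mean zero, because $\tau$ is independent of the arrivals.

On the other two segments use Lemmas 5.3 and 5.4. If $k^*\ge\hat k$, the sum of their bounds has $\mathbb E_N$-expectation at most $(C^*+o(1))K$. If $k^*<\hat k$, that expectation is at most $-T^{5/12}+O(K)<0$.

The realized regret and the warm-up sum are $O(T)$, and $\Phi$ is polynomially bounded on $\mathcal G_0$. The complement of $\mathcal G$ therefore changes these expectations by $o(1)$. □

### 5.5 General smooth losses

The same amplitudes work for losses that need not be monotone or separable. Modify Algorithm 1 by fixing $k_j=1$ and playing $X_t=A_tP_t$. Choose $P_t$ by Lemma 3.1 on $\{p\ge0:\|p\|_1\le1\}$, without restarts.

**Theorem 5.6.** *Suppose an oblivious adversary chooses losses on $\mathcal X$ such that $e^{-\alpha L_t}$ is concave, $\|\nabla L_t\|_\infty\le G$, and $\|\nabla L_t(x)-\nabla L_t(x')\|_\infty\le\beta\|x-x'\|_1$. If $B_{max}\ge T^{1/3}\log^2T$, the modified algorithm satisfies*
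$$Regret(T)\le C(G+\beta)T^{1/3}+\frac n\alpha\big(1+\log(T+1)\big),$$
*where $C$ depends only on the arrival law and $A_{max}$.*

*Proof.* The plan $S_t$ now depends on neither $n$ nor the losses. Spending less than planned cannot lower the battery, so $A_t=S_t$ still holds on $\mathcal G$. Write the benchmark as $\mu p^*$. On $\mathcal G$, apart from the term supplied by Lemma 3.1, the regret is at most

$$\sum_t\Big[c_t(S_t-\mu)+\frac\beta2(S_t-\mu)^2\Big],$$

where $c_t=\nabla L_t(\mu p^*)^\top p^*$ is deterministic and $|c_t|\le G$. We have

$$S_t-\mu=-\mu1_{\{t\le D\}}+(F_t-\mu)1_{\{D<t\le\tau\}}-\rho1_{\{N<t\le N+J\}}-U_t.$$

The first and third terms have total magnitude $O(K)$, and the second has mean zero. The squares through slot $\tau$ sum to $o(K)$. Lemma 5.2 gives $\sum_t(|\mathbb E_NU_t|+\mathbb E_NU_t^2)=O(K)$.

Negligible events are handled as before. Small $T$ is covered by enlarging $C$, since the regret never exceeds $2GA_{max}T$. □

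## 6 LOWER BOUNDS

In this section the controller is arbitrary and may know the arrival law. Put $A_t=\|X_t\|_1$, $u_t=\mu-A_t$, and $R_t=\sum_{s\le t}(\xi_s+u_s)$. For every battery capacity, $R_t\ge B_t\ge0$.

### 6.1 Oblivious adversaries

**Theorem 6.1.** *Every controller has $Regret(T)\ge(C^*-o(1))T^{1/3}$ on some deterministic sequence of gains. This holds even if $B_{max}=\infty$ and $Z_t$ is disclosed before $X_t$ is chosen.*

*Proof.* Fix $k\le n$ and $\epsilon\in(0,1)$, and put $W=\mu+k$.

*The adversary.* Give the first $k$ channels gain 1 through slot $\nu$, and set all other gains to 0. Draw $\nu$ independently of everything else, with

$$\Pr[\nu\ge t]=q_t=(1-t/T)^{2/3}.$$

It suffices to bound the regret averaged over $\nu$. Through slot $\nu$, the controller acts as it would if the channels never died. Let $A_t,u_t,R_t$ refer to that run.

Compare with the allocation $x^*$ that splits $\mu$ evenly among the $k$ channels. By concavity, a slot $t\le\nu$ contributes at least

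$$-k\log(1-u_t/W)=\frac kW\big(u_t+\Lambda(u_t)\big),$$

where $\Lambda(u)=-W\log(1-u/W)-u\ge0$. Use $\mathbb Eu_t=\mathbb ER_t-\mathbb ER_{t-1}$ and sum by parts, with $q_T=R_0=0$. The average regret is at least

$$\frac kW\sum_{t=1}^T\mathbb E\big[(q_{t-1}-q_t)R_{t-1}+q_t\Lambda(u_t)\big]. \tag{19}$$

All terms are nonnegative, and we keep only those with $t\le(1-\epsilon)T$.

*A test function.* Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $M\ge\omega$, define $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi'(y)=-\zeta(y/M)g(y+\epsilon)$. Use (6), $\zeta^2\le\zeta$, and $g(y)=O(\sqrt y)$ at infinity. With $\zeta=\zeta(y/M)$, this gives

$$\chi''-\chi'^2+y\ge\zeta\cdot(\omega-\epsilon)+(1-\zeta)y-O(M^{-1/2})\ge\omega-2\epsilon \tag{20}$$

for all $y\geq0$, once $M$ is a sufficiently large constant. Define

$$\lambda_t=\Big(\frac{3\sigma^4(T-t)}{4W}\Big)^{1/3},\qquad V_t(b)=\frac{q_t\sigma^2}W\chi(b/\lambda_t),\qquad \kappa=\frac{q_t\sigma^4}{2W\lambda_t^2}=\frac{2\lambda_0}{3T}.$$

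*One slot.* The function $\chi'$ is smooth and has bounded support. On the retained slots, the $j$th derivative of $V_t$ is therefore $O(K^{-j})$ for $0\le j\le3$, and $V_t-V_{t-1}=O(1/T)$, uniformly on $[0,\infty)$. Let $V',V''$ be the derivatives of $V_{t-1}$ at $R_{t-1}$. Since $\xi_t$ and $u_t$ are bounded,

$$V_t(R_t)-V_{t-1}(R_{t-1})\ge V'\xi_t+\tfrac12V''\xi_t^2+V'u_t-O(K^{-2})|u_t|-O(1/T).$$

For small $\theta$, direct minimization gives

$$\min_{u<W}[\Lambda(u)+\theta u]=W\big(\theta+\log(1-\theta)\big)=-W\theta^2/2+O(|\theta|^3).$$

Apply this with $\theta=(V'\pm O(K^{-2}))/q_t$. The bound holds for every value of $u_t$, so it allows $u_t$ to depend on $\xi_t$. Since $\xi_t$ is independent of $R_{t-1}$,

$$\begin{aligned}\mathbb E[q_t\Lambda(u_t)+V_t(R_t)-V_{t-1}(R_{t-1})]&\ge\mathbb E\Big[\frac{\sigma^2}2V''-\frac{WV'^2}{2q_t}\Big]-O(1/T)\\&=\kappa\,\mathbb E[\chi''(y)-\chi'(y)^2]-O(1/T),\end{aligned}$$

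where $y=R_{t-1}/\lambda_{t-1}$. Concavity of $t\mapsto q_t$ gives $q_{t-1}-q_t\ge\kappa/\lambda_{t-1}$, so $(q_{t-1}-q_t)R_{t-1}\ge\kappa y$.

*Summation.* Add the last two bounds, apply (20), and telescope the bounded terms $V_t$. The expression (19) is at least

$$\frac kW(1-\epsilon)(\omega-2\epsilon)\frac{2\lambda_0}3-O(1).$$

Here $2\lambda_0/3=(2\sigma^4T/(9W))^{1/3}$. Maximize over $k$, let $T\to\infty$, and then let $\epsilon\to0$. □

Adding $\|x-x^*\|_2^2$ to every loss in this proof can only increase the regret against $x^*$. So the lower bound of order $T^{1/3}$ also holds for smooth, strongly convex losses.

### 6.2 Adaptive adversaries

**Theorem 6.2.** *Suppose $B_{max}=\infty$ and $\mu$ is known. For the losses (1), the minimax regret against adaptive adversaries is*
$$(1+o(1))\,\frac n{n+\mu}\,\sigma\sqrt{2T/\pi}.$$
*The lower bound holds for every $B_{max}$, with an adversary that observes only past arrivals.*

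*Proof.* Let $\Xi_t=\sum_{s\le t}\xi_s$, and let $\nu$ be its first minimizer on $\{0,\dots,T\}$. By Donsker's theorem and Doob's $L^2$ inequality, $-\mathbb E\Xi_\nu\sim\sigma\sqrt{2T/\pi}$.

*Lower bound.* We use the Azéma supermartingale of $\nu$ (see [7]) as a price for energy. With $\epsilon=T^{-1/4}$, define

$$\theta_t=\epsilon+(1-\epsilon)\Pr[\nu\ge t\mid E_1,\dots,E_t],\qquad q_t=\mathbb E[\theta_t\mid E_1,\dots,E_{t-1}].$$

Then $\epsilon\le q_t\le\theta_{t-1}\le1$. Using a fresh coin, the adversary sets all gains on slot $t$ to 1 with probability $q_t$, and otherwise sets them all to 0. Put $z_t=(n+A_t)/(n+\mu)$. The regret against the even split is at least $-n\sum_t\mathbb E[q_t\log z_t]$.

Applying $\log v\le v-1$ to $\theta_tz_t/q_t$ and to $q_t/\theta_t$ gives

$$q_t\log z_t\le\theta_t(z_t-1)+\frac{(\theta_t-q_t)^2}{\theta_t}\le-\frac{\theta_tu_t}{n+\mu}+\frac{(\theta_t-q_t)^2}\epsilon.$$

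We have $\mathbb E(1-\theta_t)^2\ge\mathbb E(1-\theta_{t-1})^2+\mathbb E(\theta_t-q_t)^2$, so $\sum_t\mathbb E(\theta_t-q_t)^2\le1$. Since $R_{t-1}\ge0$,

$$\mathbb E[\theta_t(\xi_t+u_t)]=\mathbb E[\theta_tR_t-q_tR_{t-1}]\ge\mathbb E[\theta_tR_t-\theta_{t-1}R_{t-1}].$$

Summing gives $\sum_t\mathbb E[\theta_tu_t]\ge-\sum_t\mathbb E[\theta_t\xi_t]=-(1-\epsilon)\mathbb E\Xi_\nu$. The regret is thus at least

$$\frac n{n+\mu}(1-\epsilon)(-\mathbb E\Xi_\nu)-\frac n\epsilon.$$

*Upper bound.* Spend nothing for $D'=\lceil K\rceil$ slots. Then, starting from $Q_{D'}=0$, plan

$$S_t=\mu-\rho1_{\{Q_{t-1}<0\}},\qquad Q_t=Q_{t-1}+E_t-S_t.$$

Project the amplitude as before, and learn one direction by Lemma 3.1. On $\mathcal G_1$, the mirror image of (10) gives $Q_t\ge-E_{max}-\log^2T/(4\rho)$. The initial store covers this deficit, so $A_t=S_t$.

On the last slot $t>D'$ with $S_t<\mu$, if there is one, we have $Q_{t-1}<0$. Hence

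$$\sum_{t>D'}(\mu-S_t)\le\rho+\max_{D'\le t\le T}(\Xi_{D'}-\Xi_t).$$

The right side has expectation $(1+o(1))\sigma\sqrt{2T/\pi}$. For every direction $p$, (17) and Jensen's inequality show that each withheld unit costs at most

$$\sum_i\frac{p(i)}{1+(\mu-\rho)p(i)}\le\frac n{n+\mu-\rho}.$$

These bounds and Lemma 3.1 hold for every realization of the gains, so they apply to adaptive adversaries. The initial slots, the learning of the direction, and the complement of $\mathcal G_1$ add $O(K)$. □

## 7 CONCLUSION

For smooth curved losses, a random energy supply costs more than learning does. It raises the minimax regret from logarithmic order to $T^{1/3}$ against oblivious adversaries, and to $\sqrt T$ against adaptive ones. For wireless power allocation we obtained the leading constant in both cases.

The results are asymptotic for fixed $n$ and a known horizon. The exponents in Algorithm 1 were chosen to simplify the proof, and its lower-order terms decay slowly. We have not determined the best lower-order terms, or the adaptive constant when the mean is unknown.
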